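# A SHORT PROOF OF THE RUBINOV–ZASLAVSKI GENERIC EXISTENCE THEOREM, WITH UNIQUENESS OF THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an ordered Banach space in which all norm-bounded decreasing sequences converge. Rubinov and Zaslavski considered classes of lower semicontinuous functions on a closed subset of $X$ which have a common coercive minorant and admit certain one-sided perturbations. They proved that a generic function of such a class has a greatest minimizer, and that this minimizer is stable from one side. We give a short proof of their theorem. Under the same hypotheses, the proof shows that the minimizer is unique and is stable in norm.

*Mathematics subject classification*: primary 49J27, 90C30.
*Keywords and phrases*: Generic property, increasing function, ordered Banach space, well-posed problem.

## 1. Introduction

This paper is concerned with the problem

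$$(P_f)\qquad\qquad \text{minimize } f(x) \quad\text{over}\quad x\in K,$$

in which $K$ is a closed set in a Banach space and $f$ is lower semicontinuous. Without compactness a given problem $(P_f)$ may be unsolvable. One therefore lets $f$ range over a complete space of functions and asks whether a solution exists for all $f$ in a countable intersection of open dense sets.

Deville, Godefroy and Zizler [1] obtained a variational principle by such a category argument, and Ioffe and Zaslavski [4] extended it to a general method for proving generic well-posedness; see the survey [3]. Arguments of this kind rest on the following property of the space of functions.

**Property (D):** For every $\varepsilon>0$, every nonempty open set contains a function whose sufficiently accurate approximate minimizers form a set of diameter at most $\varepsilon$.

One usually verifies (D) by adding $\gamma\|x-x_*\|$ to $f$, where $x_*$ almost minimizes $f$. In a class of increasing functions this term is not available. Rubinov and Zaslavski [5] introduced perturbations which can preserve monotonicity, but which confine approximate minimizers only to the sum of a small ball and the negative cone. They worked with this one-sided estimate in place of (D). Assuming that norm-bounded decreasing sequences converge, they proved that a generic function has a greatest minimizer [5, Theorem 3.1]. They obtained uniqueness for increasing functions under further assumptions on the minimal elements of $K$ [5, Section 7]. Zaslavski [7] later showed, for spaces of increasing functions, that the functions without a minimizer form a $\sigma$-porous set. Further results on increasing objective functions are collected in [8].

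Our observation is that the hypotheses of [5] imply (D) itself, because the perturbation can be repeated. As long as the approximate minimizers are spread out, we perturb again at one of them which is far from the previous centre. Each new centre lies almost below the previous one. If the process never stopped, we would obtain a bounded, almost decreasing sequence with long steps, and this is impossible.

The theorem then follows from Cantor's intersection theorem. The proof in [5] builds the generic set from neighbourhoods of a doubly indexed family of perturbations, constructs the minimizer from a subsequence of their centres, and treats maximality and stability in two further arguments. None of this is needed here. The order is used in a single lemma, and the conclusion is stronger.

Two ingredients are borrowed. The device of making an almost decreasing sequence decreasing by a summable correction comes from [5], where it serves to construct the minimizer. The passage from (D) to generic well-posedness is standard. It is based on the diameter criterion of Furi and Vignoli [2], and our version of it, including Lemma 4.1, is close to [6, Theorem 2.1 and Lemma 2.2]. Our contribution is Lemma 4.2. We have not compared its consequences with every result in [8], and we claim no priority for uniqueness in particular classes of increasing functions. The proof below uses no result of the cited papers.

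## 2. Preliminaries

The setting is that of [5]. Let $X$ be a Banach space ordered by a closed convex cone $X_+$, so that $x\le y$ means $y-x\in X_+$. The closed ball with centre $x$ and radius $r$ is denoted by $B(x,r)$. Throughout the paper we assume the following.

**Property (A):** Every norm-bounded sequence $y_1\ge y_2\ge\cdots$ in $X$ converges.

The cone is also assumed to be normal in [5], but we shall not use this.

Fix a nonempty closed set $K\subset X$, a real number $a$, and an increasing function $\Phi:[0,\infty)\to[0,\infty)$ which tends to infinity at infinity. Let $\mathscr A$ consist of the lower semicontinuous functions $f:K\to\mathbb R$ satisfying

$$f(x)\ge \Phi(\|x\|)-a\qquad (x\in K). \tag{1}$$

We give $\mathscr A$ the completely metrizable topology of uniform convergence on bounded sets. A base of neighbourhoods of $f$ is formed by the sets

$$V(f,r,\eta)=\{g\in\mathscr A:\ |g-f|\le\eta \text{ on } K\cap B(0,r)\},\qquad r,\eta>0.$$

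For $f\in\mathscr A$ and $\delta>0$ put

$$S(f,\delta)=\{x\in K:\ f(x)\le \inf_K f+\delta\}.$$

The points of this set are called $(f,\delta)$*-solutions*. The set is nonempty and closed, it is bounded by (1), and it shrinks as $\delta$ decreases.

Let $\beta:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\beta(0)=0$. The class $\Lambda_\beta$ consists of the functions $\lambda$ on $K-K$ such that $\lambda(0)=0$ and $\lambda(v)\ge\inf\{\beta(\|u\|):u\ge v\}$ for all $v\in K-K$. For such a function and $t>0$, the definition of the infimum gives

$$\lambda(v)<\beta(t)\quad\Longrightarrow\quad v\le u\ \text{ for some } u\in X \text{ with } \|u\|<t. \tag{2}$$

DEFINITION 2.1. Let $\lambda\in\Lambda_\beta$, and let $\mu:K-K\to[0,\infty)$ be bounded on bounded sets. Let $f\in\mathscr A$, $\gamma,\delta>0$ and $x_*\in S(f,\delta)$. We call $g\in\mathscr A$ a *$\lambda$-perturbation of $f$ determined by $(x_*,\gamma,\delta)$, with respect to $\mu$*, if

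(a) $g\ge f$ and $g(x_*)=f(x_*)$;

(b) $\lambda(x-x_*)<\gamma$ for all $x\in S(g,\delta)$;

(c) $g(x)-f(x)\le\gamma\mu(x-x_*)$ for all $x\in K$.

The hypothesis of [5] on a closed set $\mathscr M\subset\mathscr A$ reads as follows, with its quantifiers written out.

**Property (M):** There are $\beta$ and $\lambda\in\Lambda_\beta$ as above such that to each $f\in\mathscr M$ there correspond a number $\gamma_f>0$ and a function $\mu_f$ with the following property. Whenever $0<\gamma<\gamma_f$, $0<\delta<\gamma^2$ and $x_*\in S(f,\delta)$, some member of $\mathscr M$ is a $\lambda$-perturbation of $f$ determined by $(x_*,\gamma,\delta)$, with respect to $\mu_f$.

The members of $\mathscr M$ are not required to be increasing.

## 3. The main result

THEOREM 3.1. *Assume that $X$ has property* (A) *and that the closed set $\mathscr M\subset\mathscr A$ has property* (M). *Then there is a countable intersection $\mathscr H$ of open dense subsets of $\mathscr M$ such that for every $h\in\mathscr H$ there is a point $y^h\in K$ for which the following hold:*

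(1) $h(y^h)=\inf_K h$;

(2) *$h$ has no other minimizer on $K$;*

(3) *for every $\varepsilon>0$ there are $\delta>0$ and a neighbourhood $U$ of $h$ in $\mathscr M$ such that $\|x-y^h\|<\varepsilon$ whenever $h'\in U$ and $x\in S(h',\delta)$.*

Since $\mathscr M$ is completely metrizable, $\mathscr H$ is dense in $\mathscr M$ by Baire's theorem.

REMARK 3.1. Theorem 3.1 of [5] has the same hypotheses and the same assertion (1). In place of (2) it states that every minimizer $x$ satisfies $x\le y^h$. In place of the inequality in (3) it states that $x\le y^h+u$ for some $u$ with $\|u\|<\varepsilon$. The first statement follows from our (2), and the second follows from our (3) with $u=x-y^h$. Thus the theorem above contains that of [5] in full.

## 4. Proof of the theorem

The first lemma involves neither the order nor the perturbations.

LEMMA 4.1. *Let $f\in\mathscr A$ and $\delta>0$. Then $S(g,\delta)\subset S(f,4\delta)$ for all $g$ in some neighbourhood of $f$.*

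PROOF. Take $z\in S(f,\delta)$, and take $r>\|z\|$ with $\Phi(r)-a>\inf_K f+3\delta$. If $g\in V(f,r,\delta)$ and $x\in S(g,\delta)$, then

$$g(x)\le g(z)+\delta\le f(z)+2\delta\le\inf_K f+3\delta .$$

By (1) this forces $\|x\|<r$. Hence $f(x)\le g(x)+\delta\le\inf_K f+4\delta$. □

The second lemma establishes property (D).

LEMMA 4.2. *Assume* (A) *and* (M). *Let $U$ be a nonempty open subset of $\mathscr M$ and let $\varepsilon>0$. Then some set $S(g,\delta)$, with $g\in U$ and $\delta>0$, is contained in a ball of radius $\varepsilon$.*

PROOF. Suppose that none of these sets is contained in such a ball. Fix $f_1\in U$. By Lemma 4.1 we may shrink $U$ around $f_1$ so that the bounded set $C=S(f_1,4)$ contains $S(g,1)$ for all $g\in U$.

Put $x_0=0$ and $\delta_0=1$. Given $f_k\in U$, $x_{k-1}$ and $\delta_{k-1}\in(0,1]$, we make three choices.

(i) The function $\mu_{f_k}(x-x_*)$ is bounded when $x$ ranges over a bounded part of $K$ and $x_*$ ranges over $C$. So, by (a) and (c), there is a positive $\gamma_k<\min\{\gamma_{f_k},\beta(2^{-k})\}$ such that all the perturbations of $f_k$ supplied by (M) with $\gamma=\gamma_k$ and $x_*\in C$ belong to $U$.

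(ii) Take a positive $\delta_k<\min\{\gamma_k^2,\delta_{k-1}\}$. By our supposition there is a point $x_k\in S(f_k,\delta_k)\subset C$ with $\|x_k-x_{k-1}\|>\varepsilon$.

(iii) Let $f_{k+1}$ be a perturbation of $f_k$ supplied by (M) for $(x_k,\gamma_k,\delta_k)$. By (i) it lies in $U$, so the construction continues.

For every $k\ge1$ we have $x_{k+1}\in S(f_{k+1},\delta_{k+1})\subset S(f_{k+1},\delta_k)$. Condition (b) therefore gives $\lambda(x_{k+1}-x_k)<\gamma_k<\beta(2^{-k})$. By (2) there is a vector $u_k$ with

$$x_{k+1}-x_k\le u_k,\qquad \|u_k\|<2^{-k}.$$

The sequence $y_k=x_k-(u_1+\dots+u_{k-1})$ is then decreasing and bounded, so it converges by (A). Consequently

$$x_{k+1}-x_k=(y_{k+1}-y_k)+u_k\longrightarrow 0,$$

which contradicts (ii). □

PROOF (of Theorem 3.1). Put

$$\mathscr H_n=\{h\in\mathscr M:\ \operatorname{diam}S(h,\delta)\le 1/n\ \text{ for some }\delta>0\},\qquad \mathscr H=\bigcap_{n=1}^\infty\mathscr H_n .$$

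Each $\mathscr H_n$ is dense by Lemma 4.2. It is open because, by Lemma 4.1, $S(g,\delta/4)\subset S(h,\delta)$ for all $g$ near $h$.

Let $h\in\mathscr H$. The sets $S(h,\delta)$ are nonempty, closed and nested, and their diameters tend to $0$ with $\delta$. By Cantor's intersection theorem their intersection is a single point $y^h$. This intersection is the set of minimizers of $h$, which proves assertions (1) and (2).

Given $\varepsilon>0$, choose $\delta$ with $\operatorname{diam}S(h,4\delta)<\varepsilon$. For all $h'$ near $h$, Lemma 4.1 shows that $S(h',\delta)$ is contained in $S(h,4\delta)$. The latter set contains $y^h$, and assertion (3) follows. □

## 5. Examples

The first example is [5, Example 6.1], for which we now obtain a stronger conclusion.

EXAMPLE 5.1. Let $X$ have property (A), and let $\mathscr M$ be the set of all increasing functions in $\mathscr A$. This set is closed in $\mathscr A$. Take $\beta(t)=t$ and

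$$\lambda(v)=\inf\{\|u\|:u\ge v\}=\operatorname{dist}(v,-X_+).$$

This function is continuous, convex and increasing, and $0\le\lambda(v)\le\|v\|$. For $f\in\mathscr M$, $\gamma>0$, $0<\delta<\gamma^2$ and $x_*\in S(f,\delta)$, put

$$g(x)=f(x)+2\gamma\lambda(x-x_*).$$

Then $g\in\mathscr M$, and (a) and (c) hold with $\mu=2\lambda$. If $x\in S(g,\delta)$, then

$$f(x)+2\gamma\lambda(x-x_*)\le f(x_*)+\delta\le f(x)+2\delta,$$

so $\lambda(x-x_*)\le\delta/\gamma<\gamma$, which is (b). Thus (M) holds. When $K$ is convex, the same verification applies to the convex increasing functions in $\mathscr A$.

In both classes a generic function therefore has a unique minimizer, which is stable in norm. No condition on the minimal elements of $K$, such as those in [5, Propositions 7.1 and 7.2], is required.

The second example illustrates why the perturbation is repeated in Lemma 4.2.

EXAMPLE 5.2. In Example 5.1 take $X=\mathbb R$ with its usual order, $K=[0,1]$, $a=\Phi(1)$ and $f=0$. The perturbation centred at $x_*\in K$ is $2\gamma\max\{x-x_*,0\}$, and its set of minimizers is $[0,x_*]$. A single perturbation may thus leave this set large, however small $\gamma$ is. If $x_*>\varepsilon$, however, the next centre can be taken more than $\varepsilon$ below $x_*$, and such a descent can occur only finitely many times. Property (A) plays the same role in general.
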